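# Sharp error bounds for feasible finite element approximation of a fourth-order variational inequality with curvature obstacle

Claude

*Autonomous unpublished manuscript*

**Keywords:** Fourth-order variational inequalities; Curvature obstacle; Superharmonic splines; Lower error bound; Graded meshes; Locking

**Abstract.** A simply supported convex polygonal plate with the curvature obstacle $\Delta y\le0$ can be approximated by linear elements through an optimal control problem, but the computed deflection need not satisfy the constraint. We study the cost of satisfying it. For an open and dense subset of the loads whose co-state changes sign, every continuous piecewise polynomial of degree $k$ on $N$ convex cells that satisfies the constraint has $L^1$ error at least $cN^{-(k-1)/2}$. This order is attained in $H^1$ on graded meshes, for every $L^2$ load if $k=2,3$, and under the assumption $\Delta y\in H^{k-1}$ if $k\ge4$. If $H^2$-conformity is also required, zero is the only admissible piecewise polynomial on a polygon with an obtuse angle, while admissible polynomials are dense on all other convex polygons.

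## 1. Introduction

Variational inequalities that restrict the Laplacian of the deflection of a plate have a long history. Brézis and Stampacchia proved regularity results in [2], Caffarelli, Friedman and Torelli examined the free boundary in [3], and Glowinski, Marini and Vidrascu gave finite element methods in [4]. Cao and Yang [1] rewrote the problem with the obstacle $\Delta y\le0$ as an optimal control problem that splits into two Poisson equations. With linear elements they obtained the order $h$ in $H^1$ and, under a hypothesis on the elements meeting the free boundary, the order $h^2$ in $L^2$. One of their motives is the difficulty of imposing the obstacle on a finite element function. Their discrete state is only guaranteed to satisfy it when tested against nonnegative finite element functions.

Exact constraints on second derivatives have been studied mainly for convexity. Choné and Le Meur showed in [5] that convex linear elements can fail to converge, and Wachsmuth proved convergence for convex quadratic elements, under a mesh condition, in [6]. Aguilera and Morin [7] enforced a weak form of convexity by adding a strictly convex function of size $h^{k-1}$ before interpolating with degree $k$. For subharmonicity, Le Meur studied the consistency of discrete constraints in [8], and Shvedov studied polynomial approximation in [9]. We know of no earlier lower bound for the order of superharmonic elements of degree $k\ge2$, beyond those that hold without the constraint.

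This article asks how far the results of [1] can be improved if the approximation is to be *feasible*, that is, to satisfy the boundary condition and $\Delta y_h\le0$ in the sense of distributions. We work on a convex polygon. With $N$ cells and $h=N^{-1/2}$, the answer has three parts.

1. Suppose that the derivatives of $y$ of order $k+1$ do not all vanish on the set where the co-state is negative. Then a feasible approximation of degree $k$ has error at least $ch^{k-1}$, even in $L^1$. This is two orders worse than the usual $h^{k+1}$, and neither adaptive nor anisotropic meshes help.
2. The order $h^{k-1}$ is attained in $H^1$ for all $f\in L^2$ if $k=2,3$, and for $\Delta y\in H^{k-1}$ if $k\ge4$. Hence three is the smallest degree for which the order $h^2$ of [1] is always compatible with feasibility.
3. Feasible $H^2$-conforming piecewise polynomials can approximate a nonzero solution if and only if the plate is a rectangle or a triangle without an obtuse angle.

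Section 2 states the problem and the nondegeneracy condition, and Section 3 describes a feasible finite element scheme. The lower bound is proved in Section 4 and the matching upper bound in Section 5. Section 6 treats $H^2$-conforming approximation. Section 7 gives two examples, one of them taken from [1].

## 2. Fourth-order variational inequality and its feasible approximations

Let $\Omega\subset\mathbb R^2$ be a bounded open convex polygon. Let $\ell_i$ be the affine function that gives, in $\Omega$, the distance to the line through the $i$th side. Then $d=\min_i\ell_i$ is the distance to $\partial\Omega$. We write $r(x)$ for the distance to the set of corners.

We identify $x$ with $x_1+ix_2$ and put $\partial=\frac12(\partial_1-i\partial_2)$, so that $\Delta=4\partial\bar\partial$. For a disc $B$, the concentric disc with $t$ times its radius is $tB$. The norm and inner product of $L^2(\Omega)$ are $\|\cdot\|$ and $(\cdot,\cdot)$. Positive constants $c,C$ never depend on $h$ or $N$.

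Let $G\phi\in H_0^1(\Omega)$ solve $-\Delta G\phi=\phi$. On a convex polygon, $G$ is bounded from $L^s$ to $W^{2,s}$ for $s=2$ and for some $s>2$ [10, Chapter 4]. Hence
$$\|G\phi\|_{H^2(\Omega)}\le C\|\phi\|,\qquad \|G\phi\|_{C^1(\bar\Omega)}\le C\|\phi\|_{L^\infty(\Omega)}.\tag{2.1}$$

### 2.1. Fourth-order variational inequality

Given $f\in L^2(\Omega)$, the deflection $y$ minimizes
$$J(v)=\tfrac12\|\Delta v\|^2-(f,v)\quad\text{over}\quad K=\{v\in H^2(\Omega)\cap H_0^1(\Omega):\Delta v\le0\}.$$
As in [1,2], the co-state, control and state are
$$p=Gf,\qquad u=\max\{0,p\},\qquad y=Gu.\tag{2.2}$$
Indeed, put $p^-=u-p\ge0$. The relations $(f,v)=(p,-\Delta v)$ and $p^-u=0$ give
$$J(v)-J(y)=\tfrac12\|\Delta(v-y)\|^2+(p^-,-\Delta v),\qquad v\in K.\tag{2.3}$$

The state is harmonic in the open set $\Omega^-=\{p<0\}$. We call $f$ **$k$-nondegenerate** if $\partial^{k+1}y\not\equiv0$ in $\Omega^-$. Equivalently, on some component of $\Omega^-$ the state is not a polynomial of degree at most $k$.

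If $p\le0$, then $y=0$. If $p\ge0$, the obstacle has no effect. Among the remaining loads, nondegeneracy is the typical case.

**Lemma 2.1.** *For every $k\ge1$, the $k$-nondegenerate loads form an open and dense subset of $\{f\in L^2(\Omega):p\text{ takes both signs}\}$.*

**Proof.** The functions $p,y\in C(\bar\Omega)$ depend continuously on $f$. Openness then follows from interior estimates for harmonic functions. A nondegenerate load has $y\neq0$ and $\Omega^-\ne\emptyset$, so its co-state takes both signs.

Now let $p$ take both signs and let $f$ be degenerate. Choose a closed disc $U\subset\{p>0\}$ and a nonzero smooth $\phi\ge0$ supported in $U$. For $t>0$, the load $f-t\Delta\phi$ has the same set $\Omega^-$ and has the state $y+tG\phi$.

Suppose that $\partial^{k+1}G\phi\equiv0$ in $\Omega^-$. Then $G\phi$ agrees with a harmonic polynomial on the connected set $\Omega\setminus U$. That polynomial vanishes on $\partial\Omega$ and is therefore zero, whereas $G\phi>0$. So $f-t\Delta\phi$ is nondegenerate for every $t>0$. □

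### 2.2. Feasible approximations

The feasible functions form the closed convex cone
$$\mathcal K=\{v\in H_0^1(\Omega):\Delta v\le0\text{ in the sense of distributions}\}\supset K.$$
Let $S_{k,N}$ be the set of $v\in C(\bar\Omega)$ that are polynomials of degree at most $k$ on the cells of some partition of $\Omega$ into at most $N$ convex polygons. The partition may depend on $v$, and no shape regularity is assumed.

For $v\in S_{k,N}$, the distribution $\Delta v$ is a finite measure. It consists of the cellwise Laplacian and a density $j_e(v)$ on each interface $e$. Here $j_e(v)$ is the sum of the derivatives of $v$ along the inward normals of the two adjacent cells. We measure the violation of the constraint by the mass of the positive part,
$$\operatorname{viol}(v)=(\Delta v)^+(\Omega).$$

## 3. Finite element approximation

Fix $k\ge2$. For $0<h<1$ set
$$\mu=1-\frac1{2(k-1)},\qquad r_0=h^{2(k-1)},\qquad s(x)=r(x)+r_0,$$
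so that $h=r_0^{1-\mu}$. Let $T^h$ be a conforming triangulation with angles bounded below independently of $h$. We require that $d$ be affine on each triangle $\tau$ and that the diameters satisfy
$$c\,h\,s(x)^\mu\le h_\tau\le C\,h\,s(x)^\mu,\qquad x\in\bar\tau.\tag{3.1}$$
Such meshes are obtained from a fixed triangulation compatible with the polygons $\{d=\ell_i\}$ by the usual grading towards the corners [10, Section 8.4]. Since $\mu<1$, the number of triangles is at most $Ch^{-2}\int_\Omega s^{-2\mu}\le Ch^{-2}$.

Split each $\tau$ into twelve triangles by its medians and the segments joining its edge midpoints. Let $V_k^h\subset H_0^1(\Omega)$ be the Lagrange space of degree $k$ on the split mesh.

Let $\Pi_2$ be the interpolation operator of the twelve-triangle Powell–Sabin element [11]. For $k\ge3$, let $\Pi_k$ be that of the Clough–Tocher element of degree $k$ [12], with the split at the centroid. The degrees of freedom of these elements are point values and first derivatives. We use the following standard properties.

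* **(P1)** $\Pi_k$ maps $C^1(\bar\tau)$ linearly to $C^1$ piecewise polynomials of degree $k$ on the split of $\tau$, and reproduces polynomials of degree $k$. For $j\le2$,
$$h_\tau^j\|D^j\Pi_kw\|_{L^\infty(\tau)}\le C\big(\|w\|_{L^\infty(\tau)}+h_\tau\|\nabla w\|_{L^\infty(\tau)}\big).$$
* **(P2)** Applied triangle by triangle, $\Pi_k$ preserves continuity across an edge, $C^1$ continuity across an edge, and vanishing on an edge.

By (P1) and Taylor's formula,
$$\|D^j(w-\Pi_2w)\|_{L^\infty(\tau)}\le Ch_\tau^{3-j}\|D^3w\|_{L^\infty(\tau)},\qquad j\le2.\tag{3.2}$$

A feasible version of the decoupled scheme of [1] is the following. Let $p_h$ be the piecewise linear Galerkin approximation of $p$ on $T^h$, and set
$$u_h=\max\{0,p_h\},\qquad \hat y_h=\operatorname*{argmin}_{v\in V_k^h\cap\mathcal K}\Big\{\tfrac12\|\nabla v\|^2-(u_h,v)\Big\}.\tag{3.3}$$
For $k=2$ this is a quadratic program, with one constraint per triangle and two per interior edge of the split mesh.

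## 4. Lower error estimate

We need two classical results. Let $\Phi(x)=\frac1{2\pi}\log|x|$.

**Lemma 4.1** (Calderón–Zygmund [13, Chapter II]). *For $\varphi\in C_c^\infty(\mathbb R^2)$ and $t>0$,*
$$|\{|\partial^2(\Phi*\varphi)|>t\}|\le Ct^{-1}\|\varphi\|_{L^1}.$$

**Lemma 4.2** (see [14]). *If a real function $\psi\in C^m$ satisfies $|\psi^{(m)}|\ge a>0$ on an interval, where $m\ge1$, then $|\{|\psi|\le t\}|\le C_m(t/a)^{1/m}$.*

Let $f$ be $k$-nondegenerate. Choose a disc $B$ and a complex number $\gamma\ne0$ such that
$$\overline{3B}\subset\Omega^-,\qquad|\partial^{k+1}y-\gamma|\le|\gamma|/4\quad\text{in }B.$$
In this section, constants may depend on $\Omega$, $f$ and $k$. The next lemma shows that a piecewise polynomial near $y$ cannot be too close to harmonic.

**Lemma 4.3.** *There is $\delta>0$, independent of $N$, such that every $v\in S_{k,N}$ with $\|y-v\|_{L^1(\Omega)}\le\delta$ satisfies*
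$$|\Delta v|(2B)\ge cN^{-(k-1)/2}.$$

**Proof.** Let $\nu$ be the restriction of $\Delta v$ to $2B$, and let $M=|\nu|(2B)$. We may assume that $M\le\delta$. Put $w=\Phi*\nu$. Then $H=v-w$ is harmonic in $2B$, and
$$\|H-y\|_{L^1(2B)}\le\delta+CM\le C\delta.$$
By interior estimates, we can fix $\delta$ so small that
$$|\partial^{k+1}H-\gamma|\le|\gamma|/2\quad\text{in }B.\tag{4.1}$$

The function $w=v-H$ is smooth near every point of $B$ that is interior to a cell. At these points the second derivatives of its mollifications converge. Applying Lemma 4.1 to mollifications of $\nu$ and using Fatou's lemma, we get
$$|\{x\in B:|\partial^2w(x)|>t\}|\le CM/t.\tag{4.2}$$
If $k=1$, then $|\partial^2w|=|\partial^2H|\ge|\gamma|/2$ almost everywhere in $B$, and (4.2) gives $M\ge c$.

Let $k\ge2$, and let $E$ be a nonempty intersection of an open cell with $B$. Let $L$ be its diameter, $e\in\mathbb C$ the unit direction of a diameter, and $b\le L$ its width orthogonal to $e$. Convexity gives $|E|\ge Lb/2\ge b^2/2$.

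On $E$, the function $\partial^2v$ is a polynomial of degree at most $k-2$, and $\partial^2H$ is holomorphic. Therefore
$$(e\cdot\nabla)^{k-1}\partial^2w=-e^{k-1}\partial^{k+1}H.$$
Put $\psi=\operatorname{Re}\big(\bar e^{\,k-1}\bar\gamma|\gamma|^{-1}\partial^2w\big)$. By (4.1), $|(e\cdot\nabla)^{k-1}\psi|\ge|\gamma|/2$, whatever the direction $e$. Lemma 4.2 on each chord of $E$ parallel to $e$ yields
$$|\{x\in E:|\partial^2w|\le t\}|\le Ct^{1/(k-1)}b\le Ct^{1/(k-1)}|E|^{1/2}.$$
Sum over the cells, use $\sum_E|E|^{1/2}\le(N|B|)^{1/2}$, and add (4.2). This gives
$$|B|\le CM/t+Ct^{1/(k-1)}N^{1/2}.$$
Take $t=c_0N^{-(k-1)/2}$, with $c_0$ so small that the last term is at most $|B|/2$. Then $M\ge ct$. □

**Theorem 4.1.** *Let $k\ge1$ and let $f$ be $k$-nondegenerate. Then for all $N\ge1$ and all $v\in S_{k,N}$,*
$$\|y-v\|_{L^1(\Omega)}+\operatorname{viol}(v)\ge cN^{-(k-1)/2}.\tag{4.3}$$
*If in addition $v\in K$, then $J(v)-J(y)\ge cN^{-(k-1)/2}$.*

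**Proof.** If $\|y-v\|_{L^1(\Omega)}>\delta$, then (4.3) is immediate, and the bound for $J$ follows from (2.1) and (2.3).

Otherwise, choose $\chi\in C_c^\infty(3B)$ with $0\le\chi\le1$ and $\chi=1$ on $2B$. We have $|\Delta v|=2(\Delta v)^+-\Delta v$ and $\int y\,\Delta\chi=0$. Hence
$$|\Delta v|(2B)\le2\operatorname{viol}(v)+\int_\Omega(y-v)\Delta\chi\le2\operatorname{viol}(v)+C\|y-v\|_{L^1(\Omega)},$$
and Lemma 4.3 gives (4.3). For $v\in K$, identity (2.3) gives $J(v)-J(y)\ge(\min_{\overline{2B}}p^-)\,|\Delta v|(2B)$, and Lemma 4.3 applies again. □

For $k=1$ the right side of (4.3) does not decay. So, for a 1-nondegenerate load, the convergent discrete states $y_h$ of [1] satisfy $\liminf_{h\to0}\operatorname{viol}(y_h)>0$.

## 5. A priori error estimate

We interpolate and then correct the sign of the Laplacian. In [6,7] convexity is restored by adding a small multiple of one strictly convex function. Here the second derivatives of $y$ may be unbounded, so we use a separate corrector for each triangle. In Lemmas 5.1 and 5.2 and Theorem 5.1, constants depend only on $\Omega$, $k$ and the mesh constants.

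### 5.1. Discrete superharmonic correctors

**Lemma 5.1.** *For every $\tau_0\in T^h$ there is $g_{\tau_0}\in V_2^h$ such that*
$$\Delta g_{\tau_0}\le-h_{\tau_0}^{-2}\mathbf 1_{\tau_0}\quad\text{as measures in }\Omega,$$
*and $|\nabla g_{\tau_0}(x)|\le C/|x-\xi|$ for all $\xi\in\tau_0$ and almost all $x\in\Omega$.*

**Proof.** *Step 1: a barrier.* Fix $\xi_0\in\tau_0$, and let $\rho=Rh_{\tau_0}$, where $R\ge1$ will be chosen below. Define
$$q=(|x-\xi_0|^2+\rho^2)^{1/2},\qquad a=q+\rho,\qquad b=a+3d,$$
$$\Gamma=\log b+1-\frac ab,\qquad g=\Gamma-\log a.$$
The function $g$ is continuous, is smooth on each closed triangle, and vanishes on $\partial\Omega$.

We have $|\nabla a|^2=1-\rho^2/q^2$ and $\Delta a=(2-|\nabla a|^2)/q$. These give $\Delta\log a=\rho/q^3$. Since $a\le2q$, they also give $a\Delta a+|\nabla a|^2\le4$. On each triangle, $\Delta b=\Delta a$ and $|\nabla b-\nabla a|=3$, so
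$$\Delta\Gamma=\frac{a\Delta a+|\nabla a|^2-9}{b^2}-\frac{2a|\nabla b|^2}{b^3}\le-\frac5{b^2}.$$
Thus, on each triangle,
$$\Delta g\le-\omega,\qquad\text{where }\ \omega=\frac\rho{q^3}+\frac1{b^2}.\tag{5.1}$$

For $1\le j\le3$ we have $|D^ja|+|D^jb|\le Cq^{1-j}$. Together with $q\le a\le\min\{2q,b\}$, this gives
$$|D^j\Gamma|\le Cq^{1-j}/b,\qquad|D^jg|\le Cq^{-j},\qquad1\le j\le3,\tag{5.2}$$
with $C$ independent of $R$.

*Step 2: the mesh resolves the barrier.* We claim that for each $\varepsilon\in(0,1/8]$ there is $R$, independent of $h$ and $\tau_0$, such that
$$h_\tau\le\varepsilon q^3\omega\le2\varepsilon q\quad\text{on }\bar\tau,\qquad\text{for all }\tau\in T^h.\tag{5.3}$$
The second inequality follows from $q^3\omega=\rho+q^3/b^2$. For the first, let $A\ge2$ and $x\in\bar\tau$.

If $s(x)>As(\xi_0)$, then $q\ge|x-\xi_0|\ge s(x)/2\ge d(x)/2$. Hence $b\le8q$ and $q^3\omega\ge s(x)/128$. By (3.1),
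$$h_\tau\le Cs(x)\big(r_0/s(x)\big)^{1-\mu}\le CA^{\mu-1}q^3\omega.$$
If $s(x)\le As(\xi_0)$, then (3.1) gives $h_\tau\le CAh_{\tau_0}\le CAR^{-1}q^3\omega$.

Choosing first $A$ and then $R$ large proves (5.3). Since $|\nabla q|\le1$ and $|\nabla b|\le4$, it also follows that $q$ and $b$ vary by at most a factor of two on each triangle.

*Step 3: interpolation.* By (P2), $\Pi_2g\in V_2^h$. Inside each $\tau\in T^h$ this function is $C^1$, and (3.2) and (5.1)–(5.3) give
$$\Delta\Pi_2g\le-\omega+Ch_\tau q^{-3}\le-(1-C\varepsilon)\omega.$$

Let $e$ be an interior edge of $T^h$. If $d$ is the same affine function on both sides, then $j_e(\Pi_2g)=0$ by (P2). Otherwise $d$ equals $\ell_i$ on one side and $\ell_j$ on the other, and $j_e(d)=-|\nabla\ell_i-\nabla\ell_j|\le-c$. In that case
$$j_e(\Gamma)=3\Big(\frac1b+\frac a{b^2}\Big)j_e(d)\le-\frac cb.$$
The function $\Pi_2\log a$ is $C^1$ across $e$. Using (3.2), (5.2) and (5.3) on both adjacent triangles, we obtain
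$$j_e(\Pi_2g)=j_e(\Pi_2\Gamma)\le\frac{-c+C\varepsilon^2}{b}.$$
Fix $\varepsilon$ small enough. Then $\Delta\Pi_2g\le-\omega/2$ as measures in $\Omega$.

On $\tau_0$ we have $q\le\sqrt2\rho$, so $\omega\ge cR^{-2}h_{\tau_0}^{-2}$. Moreover, $|\nabla\Pi_2g|\le C/q$ by (3.2), (5.2) and (5.3), and $|x-\xi|\le2q(x)$ for $\xi\in\tau_0$. A fixed multiple of $\Pi_2g$ therefore has both required properties. □

### 5.2. Regularity

Put
$$\Lambda=\|f\|\ \text{ if }k=2,3,\qquad\Lambda=\|u\|_{H^{k-1}(\Omega)}\ \text{ if }k\ge4,$$
and let $I\sigma(x)=\int_\Omega\sigma(\xi)|x-\xi|^{-1}\,d\xi$. Since $|x|^{-1}\in L^{3/2}_{\rm loc}$, Young's inequality gives
$$\|I\sigma\|\le C\|\sigma\|_{L^{6/5}(\Omega)}.\tag{5.4}$$

**Lemma 5.2.** *Let $\Lambda=1$ and $0<h<1$. There is $z\in K\cap C^1(\bar\Omega)$, of class $H^{k+1}$ away from the corners, such that*
$$\|y-z\|_{H^1(\Omega)}\le Ch^{k-1},\qquad\|z\|_{C^1(\bar\Omega)}\le C,\qquad\|I\sigma\|\le C,$$
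*where $\sigma=r^{-3/2}+r^{k-3/2}|D^{k+1}z|$.*

**Proof.** Cover $\Omega$ by discs $B$ of radii $t_B$ with three properties: $r$ is comparable to $t_B$ on $2B$; the discs $2B$ have bounded overlap; and $2B\cap\Omega$ is either $2B$ or a half disc centred on a side.

Let $j\ge2$ and $\phi\in H^{j-2}(\Omega)$. On each disc, subtract a suitable affine function from $G\phi$, one that vanishes on the side in the half-disc case. The local elliptic estimate and Poincaré's inequality give
$$t_B^{j-2}\|D^jG\phi\|_{L^2(B\cap\Omega)}\le C\big(\|D^2G\phi\|_{L^2(2B\cap\Omega)}+\|\phi\|_{H^{j-2}(2B\cap\Omega)}\big).$$
Summing the squares and using (2.1), we obtain the familiar weighted estimate
$$\|r^{j-2}D^jG\phi\|\le C\|\phi\|_{H^{j-2}(\Omega)}.\tag{5.5}$$
Note also that $r^{-3/2}\in L^{6/5}$, and that multiplication by $r^{-1/2}\in L^3$ maps $L^2$ to $L^{6/5}$.

*The case $k\neq3$.* Take $z=y$. For $k=2$ we have $\|u\|_{H^1}+\|u\|_{L^\infty}\le C\|p\|_{H^2}\le C$. For $k\ge4$ we have $\|u\|_{L^\infty}\le C\|u\|_{H^{k-1}}=C$. The assertions follow from (2.1), (5.4), and (5.5) with $j=k+1$.

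*The case $k=3$.* Here $u$ need not belong to $H^2$. Choose a smooth convex function $\theta$ with $\theta=0$ on $(-\infty,h^2]$ and $\theta'=1$ on $[2h^2,\infty)$. Set
$$\phi=\theta(p),\qquad z=G\phi.$$
Since $p\in C(\bar\Omega)$ vanishes on $\partial\Omega$ and $\nabla p\in L^4$, the function $\phi$ has compact support in $\Omega$ and belongs to $H^2$. Also $0\le\phi\le u\le\phi+2h^2$ and $\|\phi\|_{H^1}\le C$. This proves every assertion except the bound for $I\sigma$.

Put
$$m=\theta''(p)|\nabla p|^2=\Delta\phi+\theta'(p)f\ge0.$$
Plancherel's theorem gives $\|I\Delta\phi\|\le2\pi\|\nabla\phi\|$, so
$$\|Im\|\le C.\tag{5.6}$$

Let $\Psi(\zeta)=\zeta^2/\bar\zeta$ with $\Psi(0)=0$. This is a Lipschitz function on $\mathbb C$. Define
$$F=\theta'(p)\Psi(\partial p),\qquad W=4\partial^3z+F.$$
Then $|F|\le|\nabla p|$ and $|\nabla F|+|D^2\phi|\le C(m+|D^2p|)$. By (5.5) with $j=3$, we have $\|rW\|\le C$.

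Since $\bar\partial p=\overline{\partial p}$, the term $\theta''(p)(\partial p)^2$ occurs in both $\bar\partial F$ and $\partial^2\phi$. It cancels in
$$\bar\partial W=\bar\partial F-\partial^2\phi=\theta'(p)\big(\bar\partial[\Psi(\partial p)]-\partial^2p\big).$$
Hence $\|\bar\partial W\|\le C$.

For each disc of the covering we claim that
$$\|\nabla W\|_{L^2(B\cap\Omega)}\le C\big(\|\bar\partial W\|_{L^2(2B\cap\Omega)}+t_B^{-1}\|W\|_{L^2(2B\cap\Omega)}\big).\tag{5.7}$$
For an interior disc, multiply $W$ by a cutoff and use the identity $\|\nabla w\|_{L^2}=2\|\bar\partial w\|_{L^2}$ for compactly supported $w\in H^1$.

For a half disc, choose coordinates in which the side lies on the real axis. The rotation multiplies $\partial^3z$ and $F$ by the same constant of modulus one. Near the side, $F=0$, and $z$ is harmonic with zero trace. So $W=4\partial_1^2\partial z$ is purely imaginary on the side. The rule $W(\bar x)=-\overline{W(x)}$ then extends $W$ to $H^1(2B)$ with $|\bar\partial W|$ even, and the interior case applies.

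Multiplying (5.7) by $t_B^2$ and summing the squares gives $\|r^2\nabla W\|\le C$. Every fourth derivative of $z$ is a linear combination of $\partial^4z$, its conjugate, and second derivatives of $\Delta z=-\phi$. Therefore
$$|D^4z|\le C\big(m+|D^2p|+|\nabla W|\big).$$
Thus $\sigma$ is at most $Cm$ plus a function bounded in $L^{6/5}$. Estimates (5.4) and (5.6) finish the proof. □

### 5.3. The error estimate

**Theorem 5.1.** *Let $f\in L^2(\Omega)$ and $k\ge2$. If $k\ge4$, assume that $u\in H^{k-1}(\Omega)$. Then there is $v_h\in V_k^h\cap\mathcal K$ with*
$$\|y-v_h\|_{H^1(\Omega)}\le C\Lambda h^{k-1}.\tag{5.8}$$
*For $k=2,3$, the solution $\hat y_h$ of (3.3) satisfies the same estimate.*

**Proof.** By homogeneity we may take $\Lambda=1$. Let $z$ and $\sigma$ be as in Lemma 5.2, and put
$$w=\Pi_kz\in V_k^h\cap C^1(\bar\Omega),\qquad\eta_\tau=h^{k-1}\int_\tau\sigma.$$
We first show that for every $\tau\in T^h$,
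$$\|\nabla(z-w)\|_{L^2(\tau)}\le C\eta_\tau,\qquad\Delta w\le Ch_\tau^{-2}\eta_\tau\ \text{ in }\tau.\tag{5.9}$$

Suppose that $\tau$ touches a corner. Then $h_\tau$ is comparable to $r_0$, so $\eta_\tau\ge r_0^{1/2}\int_\tau r^{-3/2}\ge ch_\tau$. By (P1) and the $C^1$ bound for $z$, we have $|\nabla w|+h_\tau|D^2w|\le C$. This gives (5.9).

On every other triangle $r\ge cr_0$, so (3.1) gives $h_\tau^{k-1}\le Ch^{k-1}r^{k-3/2}$. Consequently $h_\tau^{k-1}\|D^{k+1}z\|_{L^1(\tau)}\le C\eta_\tau$. The Bramble–Hilbert lemma and the planar embedding $W^{2,1}(\tau)\subset C(\bar\tau)$ [15, Chapter 4] provide a polynomial $P$ of degree at most $k$ with
$$\|D^2(z-P)\|_{L^1(\tau)}+\sum_{j=0}^{k-1}h_\tau^j\|D^j(z-P)\|_{L^\infty(\tau)}\le C\eta_\tau.$$
Since $w-P=\Pi_k(z-P)$, property (P1) gives the first part of (5.9), as well as $|\Delta(w-P)|\le Ch_\tau^{-2}\eta_\tau$.

Next, $\Delta P\le|\Delta(P-z)|$ because $\Delta z\le0$. For $k\ge3$ the right side is at most $Ch_\tau^{-2}\eta_\tau$. For $k=2$ the left side is constant, and averaging over $\tau$ gives the same bound. This proves (5.9).

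Now set
$$v_h=w+C_1\sum_{\tau\in T^h}\eta_\tau g_\tau,$$
where $C_1$ is the constant in (5.9). As $w$ is $C^1$, its Laplacian has no edge part. Lemma 5.1 therefore shows that $v_h\in\mathcal K$ and that
$$|\nabla(v_h-w)(x)|\le Ch^{k-1}\sum_\tau\int_\tau\frac{\sigma(\xi)}{|x-\xi|}\,d\xi=Ch^{k-1}I\sigma(x).$$
The kernel of $I$ is bounded below on $\Omega\times\Omega$, so
$$\|\nabla(z-w)\|\le C\sum_\tau\eta_\tau=Ch^{k-1}\|\sigma\|_{L^1(\Omega)}\le Ch^{k-1}\|I\sigma\|.$$
Lemma 5.2 now gives (5.8).

Finally, $\hat y_h$ is the projection of $Gu_h$ onto $V_k^h\cap\mathcal K$ in the norm $\|\nabla\cdot\|$. This projection is nonexpansive, so
$$\|\nabla(y-\hat y_h)\|\le\|\nabla(y-v_h)\|+C\|u-u_h\|.$$
The standard $L^2$ estimate gives $\|u-u_h\|\le\|p-p_h\|\le Ch^2\|f\|$, which suffices for $k\le3$. □

Choose $h$ comparable to $N^{-1/2}$ so that $V_k^h\subset S_{k,N}$, and use $v=0$ for small $N$. Theorems 4.1 and 5.1 then give the exact order.

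**Theorem 5.2.** *Let $k\ge2$ and let $f\in L^2(\Omega)$ be $k$-nondegenerate. If $k\ge4$, assume that $u\in H^{k-1}(\Omega)$. Then, for $X=L^1(\Omega)$, $L^2(\Omega)$ or $H^1(\Omega)$ and all $N\ge1$,*
$$cN^{-(k-1)/2}\le\inf_{v\in S_{k,N}\cap\mathcal K}\|y-v\|_X\le CN^{-(k-1)/2},$$
*where $c$ and $C$ depend on $\Omega$, $f$ and $k$.*

The extra assumption for $k\ge4$ excludes a kink of $u$ at the free boundary. The lower bound does not need it, but we do not know when that bound is attained without it.

## 6. $H^2$-conforming approximation

The correctors of Section 5 have concave kinks along the ridges of $d$. We now show that on most polygons kinks cannot be avoided. The proof uses the classical corner singularity of the Laplacian. For the effect of reentrant corners on the unconstrained hinged plate, see Nazarov and Sweers [16].

**Theorem 6.1.** *Suppose that $\Omega$ has an obtuse angle. For every compact set $E\subset\Omega$ there is $C_E$ such that*
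$$\|v\|_{L^1(E)}\le C_E\|(\Delta v)^+\|_{L^\infty(\Omega)},\qquad v\in W^{2,\infty}(\Omega)\cap H_0^1(\Omega).\tag{6.1}$$
*In particular, $K\cap S_{k,N}=\{0\}$ for all $k$ and $N$.*

**Proof.** It suffices to treat a closed disc $E$ with $3E\subset\Omega$. Put the obtuse corner at the origin. Let its angle be $\alpha$, with sides $\ell_1=0$ and $\ell_2=0$, and let $\vartheta\in(0,\alpha)$ be the polar angle. Then $\lambda=\pi/\alpha<2$. Fix $t>0$ such that $\Omega\cap\{|x|<2t\}$ is a sector disjoint from $E$.

Let $\varepsilon=\|(\Delta v)^+\|_{L^\infty(\Omega)}$ and $w=v+\varepsilon G1$. The function $w$ is superharmonic and vanishes on $\partial\Omega$, so $w\ge0$. The mean value inequality gives
$$w\ge M:=\frac1{4|E|}\int_Ew\quad\text{on }E.$$
Compare $w$ with the harmonic function in $\Omega\setminus E$ that equals $M$ on $\partial E$ and zero on $\partial\Omega$. Using Hopf's lemma at the ends of the arc $|x|=t$, we obtain $w\ge cM\sin\lambda\vartheta$ on that arc.

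Since $\nabla\ell_1\cdot\nabla\ell_2=-\cos\alpha>0$, the quadratic $Q=\ell_1\ell_2/(-2\cos\alpha)$ satisfies $\Delta Q=1$. On the arc, $G1+Q\le C\sin\lambda\vartheta$ by (2.1). The function $v-\varepsilon Q$ is superharmonic and vanishes on both straight sides of the sector. The minimum principle gives
$$v-\varepsilon Q\ge(cM-C\varepsilon)(|x|/t)^\lambda\sin\lambda\vartheta\quad\text{in }\Omega\cap\{|x|<t\}.$$

On the other hand, $v\in C^{1,1}(\bar\Omega)$ vanishes on both sides, so $v-\varepsilon Q=O(|x|^2)$. As $\lambda<2$, this forces $cM\le C\varepsilon$, which proves (6.1).

A piecewise polynomial in $H^2(\Omega)$ lies in $W^{2,\infty}(\Omega)$, so the last assertion follows. □

Thus a Ritz method over piecewise polynomials in $K$ returns zero for every load on such a polygon. By (6.1), relaxing the constraint to $\Delta v\le\varepsilon$ with $\varepsilon\to0$ does not restore convergence to a nonzero solution. The convex polygons without an obtuse angle are the rectangles and the non-obtuse triangles, and on them there is no such obstruction.

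**Theorem 6.2.** *If $\Omega$ has no obtuse angle, the polynomials in $K$ are dense in $K$ in the $H^2$ norm.*

**Proof.** Let $\beta=\prod_i\ell_i$ and $n_i=\nabla\ell_i$. On these polygons $n_i\cdot n_j\le0$ for $i\neq j$, and for each $i$ some $j$ gives strict inequality. Hence
$$-\Delta\beta=\sum_{i\ne j}(-n_i\cdot n_j)\frac\beta{\ell_i\ell_j}\ge c\sum_i\frac\beta{\ell_i},$$
and $-\Delta\beta>0$ at each acute corner. Expanding $\Delta(\beta q)$, we find
$$|\Delta(\beta q)|\le C\|q\|_{C^2(\bar\Omega)}(-\Delta\beta),\qquad q\in C^2(\bar\Omega).\tag{6.2}$$

By (2.1), it suffices to approximate $z=G\phi$ with $0\le\phi\in C_c^\infty(\Omega)$. At an acute corner of angle $\alpha$, separation of variables gives $|D^jz|\le Cr^{\pi/\alpha-j}$ for $j\le2$, where $\pi/\alpha>2$. Cut $z$ off smoothly within distance $\delta$ of these corners. As $\delta\to0$, the resulting functions satisfy
$$\|z-z_\delta\|_{W^{2,\infty}(\Omega)}\to0,\qquad\Delta z_\delta\le o(1)(-\Delta\beta).$$

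Near sides and right angles, $z$ extends harmonically by odd reflection. Therefore $q_\delta=z_\delta/\beta\in C^\infty(\bar\Omega)$. Choose a polynomial $P_\delta$ with $\|q_\delta-P_\delta\|_{C^2(\bar\Omega)}\le\delta$. By (6.2), there are numbers $\kappa_\delta\to0$ such that $\beta(P_\delta+\kappa_\delta)\in K$. These polynomials converge to $z$ in $H^2(\Omega)$. □

## 7. Examples

**Example 1.** The adaptive experiment of [1] uses $\Omega=(0,1)^2$ and
$$p=\sin\pi x_1\,\sin\pi x_2\,(4\cos\pi x_1\cos\pi x_2-1).$$
The part of the square where $|\cos\pi x_1|<1/4$ is a strip in $\Omega^-$ joining the sides $x_2=0$ and $x_2=1$. Suppose that $y$ were a polynomial there. That polynomial would be harmonic and odd about both lines. It would then be periodic in $x_2$, and hence zero. But $u\not\equiv0$, so $y>0$.

The load is therefore $k$-nondegenerate for every $k$. Feasible linear elements do not converge. Over all meshes, the best feasible $L^2$ error has exact order $N^{-1/2}$ for quadratic elements and $N^{-1}$ for cubic elements.

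**Example 2.** Let $\Omega$ be a rectangle. Let $\phi_1,\phi_2\ge0$ be nonzero smooth functions supported in disjoint closed discs in $\Omega$, and take $f=-\Delta(\phi_1-\phi_2)$. Then $u=\phi_1$, and $y\in C^\infty(\bar\Omega)$ by reflection. The argument of Lemma 2.1 shows that $f$ is $k$-nondegenerate for every $k$.

Lagrange interpolation of degree $k\ge2$ has $L^2$ error $O(N^{-(k+1)/2})$. By Theorem 5.2, the best feasible error has exact order $N^{-(k-1)/2}$. So the exponent in Theorem 4.1 is sharp in every degree $k\ge2$, and the loss of two orders occurs even for a smooth solution.
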